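# How much can an instrument reveal about superoptimal regimes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superoptimal regime assigns treatment using the treatment that an individual would have received naturally. With a binary treatment and a binary instrument, it can be identified when the conventional optimal regime is not. We determine how far this phenomenon extends in the nonparametric instrumental variable model with $K$ treatments, $J$ instrument levels and outcomes in $[0,1]$. First, the smallest $J$ at which some observed law identifies a unique superoptimal regime has exact order $K/\log K$. If $K\ge J(\ln J+3)$, every observed law leaves some counterfactual mean, conditional on the natural treatment value, completely unrestricted. Second, we find the largest gain over the optimal regime that data can guarantee, within an absolute constant and for every instrument distribution. It has order $\min\{J/K,1\}$ when $J\ge3$. It is zero exactly when the instrument is a fair coin, whatever the number of treatments. The results on the gain concern regimes that do not take the instrument itself as an input.

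*Keywords: Instrumental variables, Natural treatment value, Partial identification, Multi-valued treatments*

## 1 Introduction

The treatment that a physician intends to give may reflect information that is never recorded. A decision rule can exploit this information by taking the intended, or natural, treatment as an input (Bareinboim et al., 2015; Stensrud et al., 2024). The best such rule is called superoptimal. It can improve on the best rule based on measured covariates only under unmeasured confounding, so its performance must often be assessed through bounds.

Laurendeau, Sarvet and Stensrud (2024), henceforth LSS, derived such bounds for a binary treatment. They exhibited a binary instrumental variable (IV) that identifies the superoptimal regime although the optimal regime is unidentified. For treatments with more levels they gave bounds without a sharpness guarantee, and left the subject for future work.

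Their example suggests two questions about study design. How rich must an instrument be to identify the superoptimal regime? How large a benefit from the natural treatment value can it establish? We answer both, up to constants, for the most favorable observed law. The resulting limits hold at any sample size and cannot be overcome by better bounding methods.

### 1.1 Our contribution

We consider $K$ treatments, outcomes in $[0,1]$, and an instrument with $J\ge2$ levels that is independent of the vector of potential outcomes. Selection into treatment is unrestricted.

Two levels can identify the optimal regime for any $K$. We show that identifying a unique superoptimal regime requires more than $K/(\ln K+3)$ levels (Theorem 1). One might expect the true requirement to be linear in $K$, as in a trial with one arm per treatment. It is not. For large $K$, we construct laws with a binary outcome and at most $14K/\ln K$ levels that identify the superoptimal regime but not the optimal regime (Theorem 2).

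We then determine, within a factor of 48, the largest gain of the superoptimal over the optimal regime that an observed law can guarantee (Theorem 3). A fair coin, such as a 1:1 randomized encouragement, never guarantees a positive gain. Every other instrument distribution sometimes does. Finally, we show that the example of LSS depends on three features: with a binary instrument, its conclusion requires exactly two treatments, unequal arms, and defiers (Section 4).

### 1.2 Relation to previous work

Balke and Pearl (1997) gave sharp bounds in the binary IV model. Song et al. (2024) characterized the joint distributions of potential outcomes that are compatible with categorical IV data. Hruza et al. (2026) used IV bounds to learn covariate-based rules for categorical treatments. These works describe what a given observed law implies. We optimize over all observed laws, and our estimands condition on the natural treatment value.

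The classical order condition $J\ge K$ concerns point identification of a structural function with additive error (Newey and Powell, 2003). Goff (2024) studied point identification under restrictions on selection. Neither addresses identification of a regime from bounds.

Several ideas in our proofs come from other fields. The harmonic counting argument in Lemma 2 is due to Asinowski et al. (2016), who counted the houses used by Pareto optimal matchings. The network in Appendix B is similar in spirit to a recursive example of Henze, Jaume and Keszegh, presented there as Example 8. Lemma 3 uses the principle that adding buyers to an assignment market raises prices (cf. Kelso and Crawford, 1982). Selecting the weakest comparison in a cycle, as in Lemma 5, is a device from voting theory (Holliday and Pacuit, 2023). We prove each of these steps in the form needed.

## 2 Data structure, estimands and basic properties

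We work within one stratum of the measured covariates and suppress them. Write $[n]=\{1,\dots,n\}$. We observe an instrument $Z\in[J]$, a natural treatment value $A\in[K]$ and an outcome $Y$, where $J,K\ge2$. The potential outcomes $Y^1,\dots,Y^K$ take values in a closed set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. The exclusion restriction is built into this notation.

**Assumption 1** (Consistency). $Y=Y^A$.

**Assumption 2** (Positivity). $\pi_z:=P(Z=z)>0$ and $P(A=a)>0$ for all $z$ and $a$.

**Assumption 3** (Instrument independence). $Z$ is independent of $(Y^1,\dots,Y^K)$.

For an observed law $P$, let $\mathcal M_P$ be the set of laws $P^F$ of $(Z,A,Y^1,\dots,Y^K)$ that satisfy these assumptions and induce $P$. We call them *compatible*. We say that $P$ is *in the model* if $\mathcal M_P$ is nonempty. Assumptions 1–3 apply to all our results.

**Definition 1** (Regimes and gain). A regime is a map $g:[K]\to[K]$, with value $\mathbb E(Y^{g(A)})$. An optimal regime $g_{\mathbf{opt}}$ assigns to everyone a maximizer of $\mathbb E(Y^a)$. A superoptimal regime $g_{\mathbf{sup}}$ assigns to those with $A=c$ a maximizer of $\mathbb E(Y^a\mid A=c)$. The gain is the difference between their values,
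$$\Delta(P^F)=\max_g\mathbb E(Y^{g(A)})-\max_a\mathbb E(Y^a)\ge0 .$$

## 3 Identification

### 3.1 Preliminary definitions

**Definition 2** (Identified regime). The superoptimal regime is identified at $P$ if there is a regime $g$ such that, under every compatible law and for every $c$, $g(c)$ is the unique maximizer of $\mathbb E(Y^a\mid A=c)$. The optimal regime is identified if one treatment is the unique maximizer of $\mathbb E(Y^a)$ under every compatible law.

This is full local identification in the sense of LSS, except that they break ties by convention. Remark 1 discusses ties.

**Definition 3** (Certified gain). The certified gain at $P$ is $\underline\Delta(P)=\inf_{P^F\in\mathcal M_P}\Delta(P^F)$. Let $G(K,\pi)$ be its supremum over all $P$ in the model with $K$ treatments and instrument distribution $\pi$.

A *profile* is a list $\omega=(a_z,y_z)_{z\in[J]}$ of treatments and outcomes in which $a_z=a_{z'}$ implies $y_z=y_{z'}$. It describes one individual's response to each level of the instrument. The profile *visits* the treatments in $D(\omega)=\{a_1,\dots,a_J\}$. A random profile *represents* $P$ if its $z$th entry has the law of $(A,Y)$ given $Z=z$, for every $z$. We write $A^z$ for its treatment at level $z$.

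**Lemma 1.** *Suppose a random profile represents $P$. Set $Y^{a_z}=y_z$, give the unvisited treatments arbitrary outcomes in $\mathcal Y$, draw $Z\sim\pi$ independently, and set $A=A^Z$. The resulting law is compatible, and every compatible law arises in this way.*

*Proof.* The first claim is immediate. For the second, draw $(Y^1,\dots,Y^K)$ from its marginal law. Then draw each $A^z$ from the conditional law of $A$ given this vector and $Z=z$. By Assumption 3, the profile $(A^z,Y^{A^z})_z$ represents $P$ and reproduces the given law. ∎

### 3.2 The number of instrument levels

The optimal regime can be identified with two levels. For example, let everyone take treatment 1 with outcome 1 at the first level. At the second level, let each other treatment be taken with positive probability and outcome 0. The superoptimal regime is much more demanding.

**Theorem 1** (Lower bound). *Suppose that*
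$$K\ \ge\ 2J+\sum_{i=1}^J\lfloor J/i\rfloor ,$$
*which holds if $K\ge J(\ln J+3)$. For every $P$ in the model, there are treatments $b\ne c$ such that the sharp bounds on both $\mathbb E(Y^b\mid A=c)$ and $\mathbb E(Y^c\mid A=b)$ are $[0,1]$. Moreover, the superoptimal regime is not identified at $P$.*

The proof constructs a compatible population in which nobody visits both $b$ and $c$. Simple counting shows only that few people visit both. That is insufficient, because a very small overlap can determine a ranking of treatments. The next theorem exploits such overlaps.

**Theorem 2** (Matching construction). *For every sufficiently large $K$, there is a $J\le14K/\ln K$ with the following property. Among the laws in the model with a binary observed outcome and a uniform instrument on $J$ levels, there is a nonempty relatively open set on which the superoptimal regime is identified and the optimal regime is not.*

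**Corollary 1.** *Let $J^*(K)$ be the smallest number of levels at which some law in the model identifies the superoptimal regime. For all sufficiently large $K$,*
$$\frac{K}{\ln K+3}<J^*(K)\le\frac{14K}{\ln K}.$$

*Remark 1.* Allowing ties does not evade Theorem 1 when $\mathcal Y$ is finite and $P$ is in the relative interior of the model with the given $\pi$. In that case no regime is superoptimal under all compatible laws; see Appendix A.

### 3.3 The size of the certified gain

An investigator may be content to establish that the natural treatment value is useful, without identifying its best use. Define
$$\eta(K,\pi)=\begin{cases}\min\{1/K,\ |\pi_1-\pi_2|\},&J=2,\\[2pt] \min\{(J-1)/K,\ 1\},&J\ge3.\end{cases}$$

**Theorem 3** (Largest certified gain). *For all $J,K\ge2$ and all $\pi$,*
$$\frac{\eta(K,\pi)}{48}\le G(K,\pi)\le\eta(K,\pi).$$
*The lower bound is achieved with a binary outcome.*

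Thus three tasks have different requirements. Two unequal arms can certify a positive gain. Identifying the superoptimal regime takes order $K/\log K$ levels. Certifying a gain that stays bounded away from zero takes order $K$ levels.

## 4 Case study: Binary instruments

Theorem 3 singles out the most common randomized design.

**Corollary 2** (Fair coin). *$G(K,\pi)=0$ if and only if $\pi=(1/2,1/2)$. For this $\pi$ and any $K$:*

1. *A test of $\Delta=0$ based on i.i.d. observations, and valid over the model, never has power above its level.*
2. *If the superoptimal regime is identified, then it is constant and the optimal regime is identified.*

Indeed, the proof of Theorem 3 shows that each such $P$ is induced by a law with zero gain. This gives the first statement. Under that law, one treatment is a maximizer for every natural value, which gives the second.

Unequal arms do not restore identification once there is a third treatment.

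**Proposition 1.** *If $J=2$ and $K\ge3$, no law in the model identifies the superoptimal regime.*

For two treatments we obtain the exact constant. Call individuals with $(A^1,A^2)=(1,2)$ compliers, and those with $(A^1,A^2)=(2,1)$ defiers.

**Proposition 2.** *Let $J=K=2$. If $P$ is represented by a random profile with complier share $p_c$ and defier share $p_d$, then some compatible law satisfies*
$$\Delta\le|\pi_1-\pi_2|\min\{p_c,p_d\}.$$
*For each $\pi$ and $p\in(0,1/2]$, there is a $P$ with $p_c=p_d=p$ and $\underline\Delta(P)=|\pi_1-\pi_2|\,p$. In particular, $G(2,\pi)=|\pi_1-\pi_2|/2$.*

Hence the second statement of Corollary 2 also holds for $J=K=2$ whenever the data are compatible with the absence of defiers. In the example in Appendix B of LSS, one arm has probability 0.008 and about 10% of individuals are defiers. Neither the imbalance nor the defiers can be removed.

*Remark 2.* LSS also consider regimes that use $Z$ as an input, and Corollary 2 does not cover these. Suppose exactly one of two treatments succeeds for each individual, each in half the population. Let everyone take the failing treatment at level 1 and the successful one at level 2. The data then identify $\mathbb E(Y^1)=\mathbb E(Y^2)=1/2$ and $Y^2=1-Y^1$. Switching treatment exactly when $Z=1$ has value 1, even if $Z$ is a fair coin.

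*Remark 3.* The marginal sensitivity model, the other case study of LSS, always contains an unconfounded law, which has zero gain. At the population level, it can therefore identify the superoptimal regime at both natural values only if it also identifies the optimal regime.

## 5 Future directions

We have not determined the leading constant of $J^*(K)$, or the exact value of $G(K,\pi)$ in general. The construction in Theorem 2 needs very large $K$. Its purpose is to show that the logarithm in Theorem 1 is necessary, and it is not a proposed design. Exact thresholds for small $K$ would be useful in practice. It would also be of interest to learn how restrictions on selection change the thresholds.

## Appendix

Sections A, B and C prove Theorems 1, 2 and 3. Section D proves the two propositions. We describe compatible laws through Lemma 1 throughout. Identities between events hold up to null sets, and $I(\cdot)$ denotes an indicator.

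### A Proof of Theorem 1

We first assume that the outcome takes finitely many values. A treatment is *repeated* in a profile if it appears at two or more levels.

**Lemma 2.** *Every $P$ in the model is represented by a random profile whose repeated treatments all lie in a fixed set $H$ with $|H|\le\sum_{i=1}^J\lfloor J/i\rfloor$.*

*Proof.* Choose a representing random profile that maximizes $\mathbb E|D(\omega)|$. This is a finite linear program. By duality and complementary slackness, there are numbers $v_z(a,y)$ such that every profile in its support maximizes
$$\Phi(\omega)=|D(\omega)|+\sum_zv_z(a_z,y_z)$$
over all profiles. Put $v_z(a)=\max_yv_z(a,y)$. Call $C\subseteq[K]$ *closed* if there is an injection $\zeta:C\to[J]$ such that
$$a\in C\ \text{ and }\ v_{\zeta(a)}(a')\ge v_{\zeta(a)}(a)\quad\Longrightarrow\quad a'\in C .$$
Let $H$ be the union of all closed sets.

*The size of $H$.* Consider closed sets $C_1,\dots,C_k$ with injections $\zeta_1,\dots,\zeta_k$. Call a treatment private if it lies in exactly one $C_i$, and assign to it the level $\zeta_i(a)$.

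Suppose distinct private treatments $a\in C_i$ and $a'\in C_j$ receive the same level $z$. Then $i\ne j$, and by symmetry we may assume $v_z(a')\ge v_z(a)$. This gives $a'\in C_i$, a contradiction. So there are at most $J$ private treatments, and some $C_i$ has at most $\lfloor J/k\rfloor$ of them. Deleting that set and using induction gives $|\bigcup_iC_i|\le\sum_{i=1}^k\lfloor J/i\rfloor$. Terms with $i>J$ vanish, so the bound on $|H|$ follows.

*Repeated treatments lie in $H$.* Fix $\omega$ in the support. For each visited $a$, choose a level $\zeta(a)$ at which it appears. Draw an arrow $a\to a'$ whenever $a$ is visited and $v_{\zeta(a)}(a')\ge v_{\zeta(a)}(a)$. Let $C$ consist of the repeated treatments and all treatments reachable from them. If $C\subseteq D(\omega)$, then $C$ is closed, as required.

Otherwise, take a shortest path $b_0\to\dots\to b_n$ from a repeated treatment to an unvisited one. Each of $b_1,\dots,b_{n-1}$ appears exactly once in $\omega$. For $0\le i<n$, replace the entry at level $\zeta(b_i)$ by $(b_{i+1},y)$, where $y$ maximizes $v_{\zeta(b_i)}(b_{i+1},y)$.

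Now each of $b_1,\dots,b_n$ appears exactly once, so the new list is a profile. It still visits $b_0$, so $|D|$ has increased by one. No term $v_z(a_z,y_z)$ has decreased. This contradicts the maximality of $\Phi(\omega)$. ∎

**Lemma 3.** *Suppose $P$ is represented by a random profile that never repeats a treatment in a set $B$, where $|B|\ge2J$. Then there are distinct $b,c\in B$ and a representing random profile that never visits both.*

*Proof.* Group the profiles by the set of levels with treatment in $B$ and by their entries at all other levels. Index the groups of positive probability by $r$. Write $w_r$ for the probability of group $r$ and $S_r$ for its set of levels with treatment in $B$.

For $S\subseteq[J]$, let $\mathcal X(S)$ be the set of nonnegative $S\times B$ matrices $x$ with row sums 1 and column sums $\sigma_b(x)\le1$. Consider families $x^r\in\mathcal X(S_r)$ satisfying
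$$\sum_{r:\,z\in S_r}w_rx^r_{zb}=P(A=b\mid Z=z),\qquad z\in[J],\ b\in B.\tag{1}$$
The conditional probabilities of $A^z=b$ within the groups form such a family, because treatments in $B$ are not repeated.

Choose a family minimizing $\frac12\sum_rw_r\sum_b\sigma_b(x^r)^2$. This is a convex quadratic program with linear constraints. Hence there are multipliers $\kappa_{zb}$ for (1) such that each $x^r$ minimizes
$$F(x)=\tfrac12\sum_b\sigma_b(x)^2+\sum_{z,b}\kappa_{zb}x_{zb}$$
over $\mathcal X(S_r)$. Let $x^*$ minimize $F$ over $\mathcal X([J])$, which is nonempty because $|B|\ge J$. We claim that
$$\sigma_b(x^r)\le\sigma_b(x^*)\quad\text{for all }r\text{ and }b.\tag{2}$$

For a minimizer $x$ over $\mathcal X(S)$, let $p_b$ be $\sigma_b(x)$ plus the multiplier of the constraint $\sigma_b(x)\le1$. The Karush–Kuhn–Tucker conditions give two facts:

- $\sigma_b(x)=\min\{p_b,1\}$;
- $x_{zb}>0$ only if $b$ minimizes $\kappa_{zb}+p_b$ over $B$.

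Let $p$ and $p^*$ belong to $x^r$ and $x^*$, and put $T=\{b:p_b>p_b^*\}$. The first fact gives (2) outside $T$, and the reverse inequality on $T$. If $x^r_{zb}>0$ with $b\in T$, then for every $b'\notin T$,
$$\kappa_{zb}+p_b^*<\kappa_{zb}+p_b\le\kappa_{zb'}+p_{b'}\le\kappa_{zb'}+p^*_{b'}.$$
Thus row $z$ of $x^*$ has all its mass in $T$. Summing over rows gives $\sum_{b\in T}\sigma_b(x^r)\le\sum_{b\in T}\sigma_b(x^*)$. Equality therefore holds term by term on $T$, which proves (2).

The column sums of $x^*$ add to $J$, and there are at least $2J$ of them. The two smallest, say those of $b$ and $c$, add to at most 1. By (2), merging columns $b$ and $c$ of any $x^r$ leaves all column sums at most 1. By the Birkhoff–von Neumann theorem, a nonnegative matrix with row sums 1 and column sums at most 1 is a mixture of injections from rows to columns.

Now draw $r$ with probability $w_r$, and keep that group's entries outside $S_r$. Assign treatments on $S_r$ by a random injection from this mixture. If level $z$ receives the merged column, give it $b$ or $c$ in the ratio $x^r_{zb}:x^r_{zc}$. When level $z\in S_r$ receives treatment $a$, draw its outcome from the law of $Y$ given $A=a$ and $Z=z$.

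No treatment in $B$ is repeated, so the result is a profile. It represents $P$ by (1), and it never visits both $b$ and $c$. ∎

*Proof of Theorem 1.* For a finite outcome set, apply Lemma 2 and then Lemma 3 with $B=[K]\setminus H$. For general $\mathcal Y$, apply this conclusion after rounding outcomes down to multiples of $1/n$. Along a subsequence, the pair $b,c$ is constant and the laws of the profiles converge weakly. The profiles with outcomes in $[0,1]$ that do not visit both $b$ and $c$ form a compact set. The limit is therefore supported on that set, and it represents $P$.

Under this representation, $b$ is unvisited whenever $A=c$. By Lemma 1, we can set $Y^b=0$ or $Y^b=1$ for everyone who visits $c$, and likewise with $b$ and $c$ exchanged. This gives the sharp bounds.

With the choice $Y^b=1$, treatment $b$ is a maximizer at $A=c$. With the choice $Y^b=0$, it is not the unique maximizer. Hence the superoptimal regime is not identified. ∎

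*Proof of Remark 1.* Let $P_1$ be induced by a population in which each individual takes one uniformly chosen treatment at all levels, and all of that individual's potential outcomes equal one independent fair coin. An interior $P$ can be written as $(1-\varepsilon)P_0+\varepsilon P_1$, with $\varepsilon>0$ and $P_0$ in the model.

Separate a pair $b,c$ for $P_0$ as above, and mix the two populations. Nobody visits both $b$ and $c$, and $0<\mathbb E(Y^a\mid A=c)<1$ for all $a\ne b$. So $b$ is the only maximizer at $A=c$ under one compatible law, and is not a maximizer under another. ∎

### B Proof of Theorem 2

We first build a law that forces every treatment to fail for some individuals who visit any given treatment. We then add two treatments that almost never fail.

#### B.1 A network with more gates than wires

Call the points of $\{0,1,2\}^d$ *wires*. A *gate* of direction $t\in[d]$ is a set of three wires that differ only in coordinate $t$. Within a gate, we name the wires 0, 1 and 2 by that coordinate and give them weights 3, 2 and 2. The two *sides* of the gate are $\{0\}$ and $\{1,2\}$. There are $3^d$ wires and $M=d3^{d-1}$ gates. Wires will become instrument levels, and gates will become treatments.

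Given a starting set of *live* wires, run rounds $t=1,\dots,d$. In round $t$, each gate of direction $t$ that has a live wire selects the side with the larger total live weight. There are no ties. The live wires on that side *stop* at the gate and cease to be live. The gate has outcome 0 if side $\{0\}$ is selected, and outcome 1 otherwise. A gate with no live wire has outcome 0.

For each wire $x$ and $0\le t\le d$, we construct a starting set $S(x,t)$ that leaves exactly $x$ live after round $t$. All its wires agree with $x$ in the coordinates after $t$.

Put $S(x,0)=\{x\}$. For $t\ge1$, let $x^0,x^1,x^2$ be the wires of the gate of direction $t$ through $x$. The sets $S(x^i,t-1)$ differ in coordinate $t$, so they do not interact before round $t$.

- If $x=x^0$, take the union of all three sets. Then $x^1$ and $x^2$ stop in round $t$.
- Otherwise, take $S(x^0,t-1)\cup S(x,t-1)$. Then $x^0$ stops in round $t$.

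Number the gates by $j\in[M]$. If gate $j$ has direction $t$ and its wire 0 is $x$, put $S_j=S(x,t-1)$. Starting from $S_j$, every live wire eventually stops, and $x$ stops at gate $j$ with outcome 0.

#### B.2 The core law

Set
$$d=\lfloor0.49\log_3K\rfloor,\qquad R_0=2M^2\lceil\log_2K\rceil,$$
$$N=\lfloor(K-2-R_0)/M\rfloor,\qquad R=K-2-NM .$$
Then $R_0\le R<R_0+M$, so $R=o(K/\ln K)$. Also $N\ge M$ for large $K$.

*Treatments.* The core has $K-2$ treatments. These are the gate treatments $(i,j)\in\{0,\dots,N-1\}\times[M]$ and the label treatments $\lambda_1,\dots,\lambda_R$.

Take $2N$ copies of the network, indexed by a family $s\in\{0,1\}$ and by $i\in\{0,\dots,N-1\}$. Gate $j$ of copy $(s,i)$ is the treatment $(i+sj\bmod N,\ j)$. Each gate treatment occurs once in each family. Since $M\le N$, any two distinct gate treatments lie in different copies in at least one family.

*Population.* A scenario is a tuple $(s,h,j,j')$ with $s\in\{0,1\}$, $h\in[\lceil\log_2K\rceil]$ and $j,j'\in[M]$. In this scenario, copy $(s,i)$ starts from $S_j$ if the $h$th binary digit of $i$ is 0, and from $S_{j'}$ otherwise. Copies in the other family start from the empty set.

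There are $R_0$ scenarios. Divide the population into $R$ equal groups and give each group a scenario, using every scenario at least once. In group $r$, set $Y^{\lambda_q}=I(q=r)$. Gate treatments have the outcomes produced by the copies in that group's family $s$.

*Levels.* There are levels $e_0,\dots,e_R$ and one level for each wire of each copy. Their number is $J_0=2N3^d+R+1$. An individual in group $r$ takes:

- $\lambda_r$ at level $e_0$, and $\lambda_q$ at level $e_q$ for $q\ge1$;
- the gate at which the wire stops, at the level of a wire in a starting set;
- $\lambda_r$ at the level of any other wire.

With a uniform instrument, this population defines an observed law, which we call the core law.

**Lemma 4.** *In every representation of the core law, and for all core treatments $b$ and $c$, possibly equal,*
$$\Pr(c\text{ is visited and }Y^b=0)\ge1/R .$$

*Proof.* Level $e_r$ shows that $Y^{\lambda_r}$ equals 1 with probability $1/R$ and equals 0 otherwise. The events $E_r=\{A^{e_0}=\lambda_r\}$ partition the population. Each has probability $1/R$ and implies $Y^{\lambda_r}=1$. Hence $E_r=\{Y^{\lambda_r}=1\}$. The same argument gives $\{A^z=\lambda_r\}=E_r$ for each wire $z$ that is not in a starting set of group $r$.

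We show by induction on $t$ that, on $E_r$, a wire that stops in round $t$ of group $r$'s scenario takes the gate at which it stops. Fix a copy and a gate $b$ of direction $t$, with wires $z_0,z_1,z_2$. Put
$$W=3I(A^{z_0}=b)+2I(A^{z_1}=b)+2I(A^{z_2}=b).$$
On $E_r$, a wire that is not live at the start of round $t$ takes a label or an earlier gate. So only live wires can take $b$.

Under the core law, $z_0$ takes $b$ only with outcome 0, while $z_1$ and $z_2$ take it only with outcome 1. The wires taking $b$ therefore lie on one side. Thus $W\le W_r$ on $E_r$, where $W_r$ is the total weight of the wires that stop at this gate in the scenario. Equality requires exactly those wires to take $b$.

The observed law determines $\mathbb E(W)=\sum_rW_r/R$. Hence equality holds almost surely, which completes the induction.

It remains to find, for each $b$ and $c$, an event $E_r$ on which $c$ is visited and $Y^b=0$.

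- Suppose $b$ and $c$ are distinct gates. Choose a family in which their copies differ, and a binary digit at which the two copy indices differ. Some scenario then stops a wire at each of $b$ and $c$ with outcome 0.
- Suppose $b=(i,j)$ is a gate, and $c$ is $b$ or a label. Use scenario $(0,1,j,j)$. Labels are visited by everyone.
- Suppose $b=\lambda_q$. Each $c$ is visited in at least two groups: a gate is visited in a scenario of each family, and a label in all groups. Choose such a group other than $q$. ∎

#### B.3 Completing the construction

Add two treatments $\alpha,\beta$ and three levels $z_\alpha,z_\beta,z_*$. Let the instrument be uniform on the $J=J_0+3$ levels. Since $NM\le K$,
$$J\le\frac{6K}{d}+R+4=\Big(\frac{6\ln3}{0.49}+o(1)\Big)\frac K{\ln K}\le\frac{14K}{\ln K}$$
for large $K$.

Put $\varepsilon=1/(2RJ)$. A fraction $1-2\varepsilon$ of the new population is the core population, with $Y^\alpha=Y^\beta=1$. A fraction $\varepsilon$ is of type I, with $(Y^\alpha,Y^\beta)=(1,0)$. The rest is of type II, with $(Y^\alpha,Y^\beta)=(0,1)$. Core treatments have outcome 0 for both types. Treatment is selected as follows.

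- At $z_\alpha$ everyone takes $\alpha$, and at $z_\beta$ everyone takes $\beta$.
- At $z_*$, type I takes a uniformly chosen core treatment, and everyone else takes $\beta$.
- At the core levels, type I takes $\beta$, type II takes $\alpha$, and the core population behaves as before.

Call the observed law $P_*$, and consider any compatible law. Levels $z_\alpha$ and $z_\beta$ show that each of $Y^\alpha,Y^\beta$ equals 0 with probability $\varepsilon$ and equals 1 otherwise. Comparing probabilities gives, for every core level $z$,
$$\{A^z=\alpha\}=\{Y^\alpha=0\},\qquad\{A^z=\beta\}=\{Y^\beta=0\}=\{A^{z_*}\ne\beta\}.\tag{3}$$
In particular, the two failure events are disjoint. Conditionally on $Y^\alpha=Y^\beta=1$, the entries at the core levels represent the core law.

Everyone visits $\alpha$ and $\beta$. Lemma 4 therefore gives, for every core treatment $b$ and every treatment $c$,
$$\mathbb E\{(1-Y^b)I(A=c)\}\ge\frac{1-2\varepsilon}{RJ}>\varepsilon=\mathbb E(1-Y^\alpha)=\mathbb E(1-Y^\beta).\tag{4}$$
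So $\alpha$ and $\beta$ are strictly better than every core treatment at every natural value. Counting levels in (3) gives
$$J\,\mathbb E\{(Y^\alpha-Y^\beta)I(A=c)\}=\begin{cases}\varepsilon/(K-2),&c\text{ a core treatment},\\-\varepsilon J_0,&c=\alpha,\\\varepsilon(J_0-1),&c=\beta.\end{cases}$$
Hence $P_*$ identifies $g_{\mathbf{sup}}(\alpha)=\beta$ and $g_{\mathbf{sup}}(c)=\alpha$ for $c\ne\alpha$. Note also that $\mathbb E(Y^\alpha)=\mathbb E(Y^\beta)$.

Finally, let $P_1$ be the law under which everyone takes $\lambda_1$, with outcome 0, at all levels. Consider
$$P=(1-3\delta)P_*+2\delta P_1+\delta P',\tag{5}$$
where $P'$ is any law in the model with binary observed outcome and uniform instrument.

For small $\delta>0$, every law (5) identifies the same superoptimal regime as $P_*$. Otherwise, there would be a sequence $\delta\to0$ and compatible laws that violate one of the finitely many strict inequalities defining this regime. A weak subsequential limit would be compatible with $P_*$ and would also violate that inequality.

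In the population for $P_1$, both $\alpha$ and $\beta$ are unvisited. Giving them outcomes $(1,0)$ makes $\mathbb E(Y^\alpha-Y^\beta)\ge\delta$ in the mixture. Giving them outcomes $(0,1)$ makes it at most $-\delta$. By (4), both treatments remain better than all core treatments when $\delta$ is small. Each is thus the unique optimal treatment under some compatible law, and the optimal regime is not identified.

For fixed $\delta$, the laws (5) form a scaled copy of the convex set over which $P'$ ranges. They therefore contain a nonempty relatively open subset of it. ∎

### C Proof of Theorem 3

#### C.1 Upper bound

Fix a random profile representing $P$, with visited set $D$. For each treatment $a$, define a compatible law $Q_a$ as follows. Set $Y^a=1$ when $a$ is unvisited, and give every other unvisited treatment outcome 0.

Under $Q_a$, the gain is at most $\mathbb E(\max_bY^b-Y^a)$. The integrand is at most 1. It vanishes unless $a$ is visited and is worse than another visited treatment. In each profile, at most $J-1$ treatments have this property. Averaging over $a$ gives $\underline\Delta(P)\le(J-1)/K$. Clearly also $\underline\Delta(P)\le1$.

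For $J=2$ we need one more step. Put $N_c=I(A^1=c)+I(A^2=c)$.

**Lemma 5.** *If $J=2$, there is a treatment $a$ such that, under $Q_a$, $\mathbb E\{(Y^a-Y^b)N_c\}\ge0$ for all $b$ and $c$.*

*Proof.* For distinct treatments, define the margin
$$\mu_{uv}=\mathbb E\{(Y^u-Y^v)I(D=\{u,v\})\}=-\mu_{vu}.$$
It depends only on the random profile. We claim that some $a$ has the following property:
$$\text{if }\mu_{ca}>0,\text{ there are }u,v\text{ with }\mu_{uc}\ge\mu_{ca}\text{ and }\mu_{av}\ge\mu_{ca}.\tag{6}$$
Otherwise, choose for each $a$ a treatment $c$ violating (6), and draw an arrow $c\to a$. These arrows contain a directed cycle. Let $c\to a$ have the smallest margin on the cycle. The preceding arrow $u\to c$ and the following arrow $a\to v$ then satisfy the conclusion of (6), a contradiction.

Fix $a$ satisfying (6). Since $\mu_{ac}=-\mu_{ca}$, the treatments $u$ and $v$ in (6) lie outside $\{a,c\}$.

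If $a,b,c$ are distinct and $N_c>0$, then $a$ or $b$ is unvisited. Hence $Y^a\ge Y^b$ under $Q_a$. Apart from the trivial case $b=a$, two cases remain. For $c\ne a$, and with $x^+=\max\{x,0\}$,
$$\mathbb E\{(Y^a-Y^c)N_c\}\ge-\mu_{ca}+\sum_{u\ne a,c}\mathbb E\{(1-Y^c)I(D=\{u,c\})\}\ge-\mu_{ca}+\sum_{u\ne a,c}\mu_{uc}^+,$$
$$\mathbb E\{(Y^a-Y^c)N_a\}\ge-\mu_{ca}+\sum_{v\ne a,c}\mathbb E\{Y^aI(D=\{a,v\})\}\ge-\mu_{ca}+\sum_{v\ne a,c}\mu_{av}^+ .$$
Both right-hand sides are nonnegative by (6). ∎

Assume $\pi_1\le\pi_2$, and work under the law $Q_a$ of Lemma 5. For any regime $g$, put $d_z=\mathbb E(Y^{g(A^z)}-Y^a)$. The lemma gives $d_1+d_2\le0$. Therefore
$$\mathbb E(Y^{g(A)}-Y^a)=\pi_1(d_1+d_2)+(\pi_2-\pi_1)d_2\le\pi_2-\pi_1 .$$
This completes the upper bound. For a fair coin it shows that $\Delta(Q_a)=0$.

#### C.2 Lower bound

Write $\eta=\eta(K,\pi)$, and assume $\eta>0$. Order the levels so that $\pi_1\le\dots\le\pi_J$. Put $k=\lfloor J/2\rfloor$, $w=\sum_{z>k}\pi_z\ge1/2$ and $\delta=\eta/6$. We choose $\varepsilon\le1/4$ below.

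Split the population into two halves. In half $i\in\{1,2\}$, treatment $i$ has outcome 1 and all other treatments have outcome 0. Everyone takes their successful treatment at every level, with two exceptions.

- At level 1, a set of probability $\varepsilon$ in each half takes the other of treatments 1 and 2.
- Treatments $3,\dots,K$ are divided as evenly as possible among levels $1,\dots,k$. Each is taken at its level by a set of probability $\delta$.

A level receives at most $2K/(J-1)+1\le3/\eta$ of the treatments $3,\dots,K$. Their sets have total probability at most $1/2$, so all exceptional sets at a level can be chosen disjoint.

Consider any law compatible with the resulting $P$. Then $\Pr(Y^a=0)\ge\varepsilon$ for $a\le2$, and $\Pr(Y^a=0)\ge\delta$ for $a\ge3$. When $Z>k$, we have $A\le2$ and $Y=1$. Let $V$ be the superoptimal value. We bound $V-\mathbb E(Y^a)$ from below for each $a$.

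For $a=1$, consider the regime that assigns 2 when $A=2$ and assigns 1 otherwise. Since $Y^1=0$ and $Z>k$ imply $A=2$,
$$V-\mathbb E(Y^1)\ge\mathbb E\{(1-Y^1)I(A=2)\}-\mathbb E\{(1-Y)I(A=2)\}\ge(w-\pi_1)\varepsilon.\tag{7}$$
The same bound holds for $a=2$.

For $a\ge3$, the regime that keeps $A$ when $A\le2$ and assigns $a$ otherwise gives
$$V-\mathbb E(Y^a)\ge\mathbb E\{(1-Y^a)I(A\le2)\}-\mathbb E\{(1-Y)I(A\le2)\}\ge w\delta-2\pi_1\varepsilon.\tag{8}$$
Moreover, level $J$ shows that $Y^1+Y^2\ge1$ almost surely. The event $A=a$ has probability at least $\pi_1\delta$, and $Y^a=0$ on it. On this event, assign whichever of treatments 1 and 2 has the larger conditional mean, and assign $a$ elsewhere. This gives
$$V-\mathbb E(Y^a)\ge\pi_1\delta/2.\tag{9}$$

Suppose $\pi_1\le1/3$. Then $w-\pi_1\ge1/4$, because $w=1-\pi_1$ if $J\le3$, and $\pi_1\le1/4$ if $J\ge4$. Take $\varepsilon=\delta/2$. The bounds (7) and (8) are at least $\eta/48$ and $\eta/36$.

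Suppose $\pi_1>1/3$. Then $J=2$ and $w-\pi_1\ge\eta$. Take $\varepsilon=1/4$. The bounds (7) and (9) are at least $\eta/4$ and $\eta/36$.

In both cases, $\Delta\ge\eta/48$ under every compatible law. ∎

### D Proofs for Section 4

#### D.1 Proof of Proposition 1

Suppose $g$ is identified, and take any representing random profile.

First, $g(c)=c$ for all $c$. To see this, suppose $g(c)=a\ne c$ and choose a third treatment $b$. Set $Y^a=0$ when $a$ is unvisited and $Y^b=1$ when $b$ is unvisited. On $A=c$, at most one of $a$ and $b$ is visited, so $Y^b\ge Y^a$. This contradicts uniqueness.

Second, $\Pr(A^1=c,A^2=b)>0$ for all $b\ne c$. Suppose this probability is zero, and give all unvisited treatments outcome 1. With $\tau=\mathbb E\{(Y^c-Y^b)I(A^1=b,A^2=c)\}$,
$$\mathbb E\{(Y^c-Y^b)I(A=c)\}\le\pi_2\tau,\qquad\mathbb E\{(Y^b-Y^c)I(A=b)\}\le-\pi_1\tau .$$
Both left-hand sides are positive because $g$ is the identity. This is impossible.

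Now let $\varepsilon$ be the smallest of the probabilities that $(A^1,A^2)$ equals $(1,2)$, $(2,3)$ or $(3,1)$. Remove mass $\varepsilon$ from each of these types. Pair the removed first and second entries anew, to form types $(1,3)$, $(2,1)$ and $(3,2)$. No treatment is repeated in the new pairs, so they are profiles. The resulting random profile still represents $P$, but one of the original three types has probability zero. This contradicts the second step. ∎

#### D.2 Proof of Proposition 2

For individuals who visit only one treatment, set $Y^1=Y^2$. Let $\tau_c$ and $\tau_d$ be the expectations of $Y^2-Y^1$ multiplied by the indicators of compliers and defiers, respectively. Then $|\tau_c|\le p_c$ and $|\tau_d|\le p_d$. The contrasts $h_a=\mathbb E\{(Y^2-Y^1)I(A=a)\}$ satisfy
$$h_1=\pi_1\tau_c+\pi_2\tau_d,\qquad h_2=\pi_2\tau_c+\pi_1\tau_d .$$
The gain is zero unless $h_1$ and $h_2$ have opposite signs. In that case it equals $\min\{|h_1|,|h_2|\}$, and hence
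$$\Delta\le|\pi_1h_1-\pi_2h_2|=|\pi_1-\pi_2|\,|\tau_c|,\qquad\Delta\le|\pi_2h_1-\pi_1h_2|=|\pi_1-\pi_2|\,|\tau_d| .$$

For sharpness, assume $\pi_1\le\pi_2$. Let compliers and defiers each have probability $p$. Give them outcome 0 under the treatment they take at level 1, and outcome 1 under the other treatment. Let everyone else always take treatment 1, with outcome 1.

The regime $g(c)=c$ has value $\mathbb E(Y)=1-2p\pi_1$. Level 1 shows that $\mathbb E(Y^a)\le1-p$ for both treatments under every compatible law. Hence $\underline\Delta(P)\ge p(\pi_2-\pi_1)$, which matches the upper bound. Since $\min\{p_c,p_d\}\le1/2$ always, taking $p=1/2$ gives $G(2,\pi)=|\pi_1-\pi_2|/2$. ∎
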